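# Fork and Join Queueing Networks with Heavy Tails and Partial Joins: A Classification of Join Rules on Tori

Claude

*Autonomous unpublished manuscript*

## Abstract

Large computing systems use replication, coding and backup workers so that a server can proceed before all of its neighbors are ready. Such systems can be modeled by fork-and-join queueing networks in which each node waits for any one of several quorums of neighbors. When every neighbor must be awaited, throughput scalability on a $d$-dimensional lattice requires about $d+1$ moments of the service time. We study every translation-invariant, finite-range join rule on tori of every dimension, with i.i.d. service times and no cancellation of services. Two convex cones computed from the rule place it in one of three classes. In the first, the network is scalable if and only if the mean service time is finite. In the second, it is scalable if and only if some moment of order greater than one is finite. In the third, regularly varying service times have a critical index strictly greater than one. We bound this index on both sides and show that no algorithm computes it. For arbitrary topologies of bounded degree and level, we give a sufficient condition in terms of the scaling dimension, which yields the exact critical index under replication.

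## 1. Introduction

Stream processing, scientific simulation and distributed learning run on many servers that repeatedly exchange intermediate results. A server waits for inputs from upstream and for buffer space downstream. Fork-and-join queueing networks with blocking (FJQN/Bs) describe these constraints. Through them, one exceptionally long service can delay servers far away.

A growing system is represented by a sequence of finite networks $\mathcal N=\{N_n\}$. It is *throughput scalable* if its throughput stays bounded away from zero. The standing structural assumption, which comes from the light-tailed theory [2], is

$$
\text{the degrees and the minimum levels of the networks } N_n \text{ are bounded.}\tag{1}
$$

Zeng, Tan and Xia [1] showed that heavy tails impose a further restriction. If service times are regularly varying with index $\alpha$, scalability requires the scaling dimension to satisfy $\dim_S(\mathcal N)\le\alpha-1$. They asked what role replication can play in guaranteeing scalability.

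Replication is one of many ways to relax a join. The general monotone relaxation gives each node a family of *quorums* and lets it start once all members of some quorum are ready. This paper determines which relaxations remove the restriction on dimension in homogeneous networks, and what condition remains when they do.

A *join rule* in dimension $d\ge1$ is a nonempty finite family $\mathcal Q$ of nonempty finite subsets of $\mathbb Z^d\setminus\{0\}$. On the torus $(\mathbb Z/n\mathbb Z)^d$, the quorums of node $v$ are the sets $v+Q$ with $Q\in\mathcal Q$. Call $Q$ *one-sided* if it lies in an open half-space whose boundary contains the origin. Write $\operatorname{cone}(Q)$ for the set of nonnegative linear combinations of $Q$, and put

$$
\mathcal C=\bigcap_{Q\in\mathcal Q}\operatorname{cone}(Q),\qquad 
\mathcal C'=\bigcap_{Q\in\mathcal Q\text{ one-sided}}\operatorname{cone}(Q).
$$

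An intersection over no sets is $\mathbb R^d$, so $\mathcal C\subseteq\mathcal C'$. The *cascade number* $\kappa(\mathcal Q)$ is the least number of stopped servers that can block infinitely many nodes of $\mathbb Z^d$; see Section 4.1.

**Theorem 1.** *Let $\mathcal N$ be the sequence of $d$-dimensional torus networks with join rule $\mathcal Q$, oriented so that (1) holds and evolving by recursion (2) below. Let the service times be i.i.d. copies of $\sigma$.*

*(a) **Subcritical rules**, $\mathcal C'=\{0\}$. The sequence is scalable if and only if $\mathbb E\sigma<\infty$. The throughput is then at least $c/\mathbb E\sigma$, where $c>0$ depends on neither the network size nor the distribution.*

*(b) **Critical rules**, $\mathcal C=\{0\}\ne\mathcal C'$. The sequence is scalable if and only if $\mathbb E\sigma^{1+\epsilon}<\infty$ for some $\epsilon>0$.*

*(c) **Supercritical rules**, $\mathcal C\ne\{0\}$. Here $\kappa(\mathcal Q)<\infty$, and there is a number $\alpha_c$ with*

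$$
1+\frac1{\kappa(\mathcal Q)}\le\alpha_c\le1+\frac d{\kappa(\mathcal Q)}
$$

*such that, for $\sigma$ regularly varying with index $\alpha$, the sequence is scalable if $\alpha>\alpha_c$ and not scalable if $\alpha<\alpha_c$.*

Parts (a) and (b) apply to every distribution and leave no boundary case. Table 1 gives examples. Its second, third and fourth rows have the same amount of redundancy, yet they fall into three different classes.

**Table 1: Examples and their scalability conditions**

| Network | A node waits for | Class | Condition |
|---|---|---|---|
| $d$-D torus | all nearest neighbors | supercritical | $\alpha_c=d+1$ |
| 2-D torus | two of $e_1,\ e_2,\ e_1+e_2$ | supercritical | $3/2\le\alpha_c\le2$ |
| 2-D torus | two of $e_1,\ e_2,\ -e_1$ | critical | some moment above the first |
| 2-D torus | two of $e_1,\ e_2,\ -e_1-e_2$ | subcritical | finite mean |
| $d$-D torus, $d\ge2$ | both neighbors on some axis | critical | some moment above the first |
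| Any sequence satisfying (1), with $r$ replicas | one replica of each neighbor | — | critical index $1+\dim_S/r$ |

### 1.1 Contribution and Limitation

The paper proves the following results.

- A finite mean suffices for every subcritical rule (Theorem 4). No rate of tail decay is available here. The proof renormalizes a two-player game in space and controls time by a maximal inequality.
- Every other rule on tori needs a moment beyond the first (Theorem 2). The proof is an induction over the quorums.
- On arbitrary topologies satisfying (1), a finite moment of order $\alpha$ suffices when $\dim_S<\kappa(\alpha-1)$, where $\kappa$ is the cascade number of the sequence (Theorem 3). For replication this is sharp, apart from equality.
- The class of a rule can be found by linear programming, but scalability of a supercritical rule is undecidable, already for $d=2$ and one fixed Pareto distribution (Theorem 5).

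The classification is proved only for tori, and part (c) does not treat $\alpha=\alpha_c$. Every server performs every service. The sufficient conditions remain valid if services are shortened or skipped, but the necessary conditions are not claimed for such systems. A server that is left out of its neighbors' quorums may also fall far behind them, and we do not bound this lag.

### 1.2 Related Work

For full joins, Martin [3] treated tandem networks and Zeng, Chaintreau, Towsley and Xia [2] treated general networks through the minimum level. The closest work is [1], which proves scalability when an extended metric dimension is below $\alpha-1$. Full joins lead to last-passage percolation and greedy lattice animals. On lattices, Martin [4] gave a sufficient condition for linear growth in these models. Ganguly, Ginsburg and Nam [5] showed that the natural moment condition is not sufficient, and Baslingker, Spivak and Virág [6] found the exact condition.

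Partial joins have been studied at a single synchronization point in work on replication [7], coded storage [8] and backup workers [9]. Luo et al. [10] use backup workers on a graph. On a graph, partial joins replace last-passage percolation by a game of the type studied by Garnier and Ziliotto [11]. Its value is not subadditive in the weights, so services of different magnitudes cannot simply be bounded separately.

The three classes and their names come from bootstrap percolation, which describes permanent failures. They were introduced in the plane by Bollobás, Smith and Uzzell [12]; see also [13]. Balister, Bollobás, Morris and Smith [14] established the classification in all dimensions, and announced that its exponents are uncomputable in general. We use none of these theorems, but borrow several ideas. Lemmas 4–6 are versions of geometric facts from [12, 14], Toom [15], and Hartarsky and Szabó [16]. Appendix D follows the principle, familiar from Gács [17], that a fault at one scale should require two separated faults at the scale below.

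Section 2 gives the model and Section 3 discusses three rules informally. Section 4 relates the cones to cascades, and Section 5 treats the examples. Section 6 proves Theorem 1 from results established in the appendices. Section 7 concludes.

## 2. Model and Preliminaries

### 2.1 FJQN/B Model with Partial Joins

A network is a finite connected directed acyclic graph $N=(V,E)$ with one first-come-first-served server at each node. The buffer parameter $b\ge1$ is a fixed integer. Each node $v$ has a nonempty family $\mathcal Q_v$ of sets of neighbors, its quorums.

An upstream neighbor is ready for job $m$ of $v$ when it has completed job $m$. A downstream neighbor is ready when it has completed job $m-b$. Set $b_{uv}=0$ if $(u,v)\in E$ and $b_{uv}=b$ if $(v,u)\in E$. The completion times satisfy

$$
T_{m,v}=S_{m,v}+\max\Big\{T_{m-1,v},\ \min_{Q\in\mathcal Q_v}\max_{u\in Q}T_{m-b_{uv},u}\Big\},\qquad m\ge1,\tag{2}
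$$

with $T_{m,v}=0$ for $m\le0$. If the only quorum is the whole neighborhood, this is the FJQN/B of [1]. Otherwise (2) presumes that a lagging server can still obtain input, either from a log or by using the latest available item.

The $S_{m,v}$ are i.i.d. copies of a nonnegative variable $\sigma$ that is not almost surely zero. Its tail $\bar F(x)=\mathbb P(\sigma>x)$ is regularly varying with index $\alpha$ if $\bar F(tx)/\bar F(x)\to t^{-\alpha}$ as $x\to\infty$, for every $t>0$. The throughput is that of the slowest node:

$$
\theta(N)=\Big(\max_v\limsup_{m\to\infty}\mathbb E T_{m,v}/m\Big)^{-1}.
$$

### 2.2 Precedence Game

It is convenient to use the synchronous recursion

$$
Y_{m,v}=S_{m,v}+\min_{Q\in\mathcal Q_v}\max_{u\in Q\cup\{v\}}Y_{m-1,u},\qquad Y_{0,v}=0,
$$

and its cycle time $\lambda(N)=\max_v\limsup_m\mathbb EY_{m,v}/m$.

By backward induction, $Y_{m,v}$ is the value of the following game, in which both players know all service times. A token starts at $v_m=v$, and time runs down from $m$ to $1$. At time $j$, Max earns $S_{j,v_j}$, Min names a quorum $Q\in\mathcal Q_{v_j}$, and Max chooses $v_{j-1}\in Q\cup\{v_j\}$. Max can always stay where he is, so $\lambda(N)\ge\mathbb E\sigma$.

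### 2.3 Topological Concepts

Distances, diameters and balls $B(v,r)$ refer to the undirected graph. The *minimum level* is the least $L$ for which some integer labelling $l$ satisfies $1\le l(v)-l(u)\le L$ on every arc $(u,v)$.

The *scaling dimension* $\dim_S(\mathcal N)$ of [1] is the supremum of $\limsup_i\log|\bar V_i|/\log\Delta_i$. It is taken over connected subnetworks of a subsequence of $\mathcal N$, with node sets $\bar V_i$ and diameters $\Delta_i\to\infty$.

**Lemma 1.** *If degrees are bounded and network sizes are unbounded, then $\dim_S(\mathcal N)$ is the infimum of the real $d>0$ for which some $C_0\ge1$ satisfies*

$$
|B(v,r)|\le C_0r^d\quad\text{for all networks, all }v\text{ and all }r\ge1.\tag{3}
$$

*Proof.* A subnetwork of diameter $\Delta$ lies in a ball of radius $\Delta$, so (3) gives $\dim_S\le d$. If (3) fails, choose balls of radius $r_i$ with more than $ir_i^d$ nodes. Their diameters are at most $2r_i$ and tend to infinity because degrees are bounded. Hence $\dim_S\ge d$. ∎

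In the torus network $N_n$ of a rule, two nodes are adjacent if their difference is, up to sign, a coordinate vector or an element of a quorum. We take $n$ larger than twice the length of these vectors. Any acyclic orientation with bounded level is allowed. One is obtained by properly coloring the graph with boundedly many colors and directing arcs toward the larger color. Tori satisfy (3) with their dimension $d$.

### 2.4 Throughput Scalability

A sequence of networks of unbounded size is scalable if $\liminf_n\theta(N_n)>0$. Under (1), the next lemma makes this equivalent to $\limsup_n\lambda(N_n)<\infty$.

**Lemma 2.** *If $N$ has minimum level $L$, then $\lambda(N)/b\le1/\theta(N)\le(L+1)\lambda(N)$.*

*Proof.* Since $T$ is nondecreasing in $m$,

$$
T_{jb,v}\ge S_{jb,v}+\min_Q\max_{u\in Q\cup\{v\}}T_{(j-1)b,u}.
$$

Thus $\mathbb ET_{jb,v}\ge\mathbb EY_{j,v}$.

For the other bound, take a labelling $l\ge0$ of level $L$ and put $\tau(m,v)=(L+1)m+l(v)$. Use $S_{m,v}$ as the weight at $(\tau(m,v),v)$ in the synchronous recursion, and fill the other positions with independent copies of $\sigma$. Every completion time on the right of (2) has $\tau$-value at most $\tau(m,v)-1$. Induction gives $T_{m,v}\le Y_{\tau(m,v),v}$. ∎

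## 3. Preliminary Analysis

This section is motivation only. Consider the planar rules that wait for any two of $e_1,e_2,x$.

**Third input $x=e_1+e_2$.** Stopped servers at $0$ and $e_1$ block $-e_2$, and then $-e_1-e_2$. The last two nodes form a translate of the first two, so the blocking continues along a ray. Within $t$ moves, Max can therefore force the token into any one of order $t$ pairs. During $t$ rounds, a given node has a service longer than $\Lambda t$ with probability about $t^{1-\alpha}$. If $\alpha<3/2$, both nodes of some reachable pair have one, however large the constant $\Lambda$ is.

**Third input $x=-e_1$.** A finite stopped set now blocks only finitely many nodes, but Min still faces a dilemma. If she names a quorum containing $e_2$, Max can advance vertically toward a cluster of long services. If she names $\{e_1,-e_1\}$, he is free to move along a tandem with full joins. When no moment above the first is finite, both choices are expensive.

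**Third input $x=-e_1-e_2$.** Every quorum is one-sided, so Min can impose a strict drift on each move. This leaves her room to avoid small obstacles while keeping a direction dictated by larger ones.

## 4. Characterization of Join Rules

### 4.1 Cascade Number

For a set $X$ of nodes, let $[X]_0=X$. Obtain $[X]_{t+1}$ by adding to $[X]_t$ each node all of whose quorums meet $[X]_t$. Then $[X]_t$ is the set from which Max can force the token into $X$ within $t$ moves. The *closure* of $X$ is $[X]=\bigcup_t[X]_t$.

A set is *closed* if every node outside it has a quorum disjoint from it. The closure is the smallest closed superset, and $[\emptyset]=\emptyset$. We use two elementary facts.

- **(F1)** Each node of $[X]$ is connected to $X$ inside $[X]$, so it is within distance $|[X]|$ of $X$.
- **(F2)** A union of closed sets at mutual distance at least $3$ is closed, since no node is adjacent to two of them.

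**Definition.** The cascade number $\kappa(\mathcal N)$ of a sequence is the least $k$ such that sets of at most $k$ nodes have closures of unbounded size along the sequence. The cascade number $\kappa(\mathcal Q)$ of a rule is the least size of a finite subset of $\mathbb Z^d$ with infinite closure. Each is $\infty$ if no such number exists.

**Lemma 3.** *The torus networks of a rule satisfy $\kappa(\mathcal N)\ge\kappa(\mathcal Q)$.*

*Proof.* We show by induction on $k<\kappa(\mathcal Q)$ that $k$-sets have closures of bounded size. Let $c$ be a bound for smaller sets. If a $k$-set splits into two nonempty parts at distance greater than $2c+2$, then (F1) and (F2) bound its closure by $2c$.

Otherwise its diameter is at most $k(2c+2)$. Up to translation, it is then the projection of one of finitely many $k$-subsets of $\mathbb Z^d$. These have finite closures, which project to closed sets when $n$ is large. ∎

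### 4.2 Quorum Cones

A trivial cone lets Min steer the token. Below, $|x|$ is the Euclidean norm.

**Lemma 4.** *If $\mathcal C=\{0\}$, there are $c\in(0,1/2]$ and finitely many unit vectors $u_i$ and quorums $Q_i$ such that*

$$
g(x):=\max_i\langle u_i,x\rangle\ge c|x|\quad(x\in\mathbb R^d),\qquad \langle u_i,y\rangle\ge0\quad(y\in Q_i).
$$

*If $\mathcal C'=\{0\}$, we can also arrange that $\langle u_i,y\rangle\ge2c|y|$ for $y\in Q_i$.*

*Proof.* For each unit vector $x$, some quorum has $-x\notin\operatorname{cone}(Q)$. Separation gives $u$ with $\langle u,\cdot\rangle\ge0$ on $Q$ and $\langle u,x\rangle>0$. If $\mathcal C'=\{0\}$, choose $Q$ one-sided. A small perturbation of $u$ then makes it strictly positive on $Q$. By compactness, finitely many of these $u$ suffice for the whole unit sphere. Normalize them and take $c$ small. ∎

A nontrivial cone lets Max steer.

**Lemma 5.** *Let $\mathcal M\subseteq\mathcal Q$ be nonempty, and suppose the cones of its members share a nonzero vector. There are $z\in\mathbb Z^d\setminus\{0\}$, a finite set $P\subset\mathbb Z^d$, an integer $h$, and a cyclic list of elements of each $Q\in\mathcal M$, with the following property. Start a point at $0$, and move it by the next entry of the list of $Q$ whenever $Q\in\mathcal M$ is named. Whatever the order of names, the point visits $az+P$ within $ha$ moves, for every integer $a\ge1$.*

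*Proof.* The intersection of the cones is rational and polyhedral. It therefore contains a nonzero $z$ that is a nonnegative integer combination of each $Q\in\mathcal M$. For each $Q$, take a list of its elements with sum $z$. Let $h$ be the total length of the lists, and let $P$ be the Minkowski sum of their sets of partial sums, including the empty sum.

When exactly $a$ passes through lists have been completed, the point lies in $az+P$. One move completes at most one pass, and any $h$ consecutive moves complete at least one. ∎

### 4.3 Relationship Between Cones and Cascades

**Lemma 6.** *$\kappa(\mathcal Q)<\infty$ if and only if $\mathcal C\ne\{0\}$.*

*Proof.* If $\mathcal C\ne\{0\}$, apply Lemma 5 with $\mathcal M=\mathcal Q$. Max can force the token from each $-az$ into $P$, so $[P]$ is infinite.

If $\mathcal C=\{0\}$, the lattice sets $\{g\le r\}$ from Lemma 4 are finite. They are closed, because $\langle u_i,v\rangle>r$ implies $g>r$ on $v+Q_i$. Every finite set lies in one of them. ∎

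## 5. Examples

**Full Joins.** Here $\kappa(\mathcal Q)=1$ and $|[\{0\}]_t|$ has order $t^d$. Theorem 1(c) and Theorem 2(i) below give $\alpha_c=d+1$, the lattice threshold of [1].

**Two out of Three.** For $x=e_1+e_2$, every quorum cone contains $x$. A single node is closed and $\{0,e_1\}$ has infinite closure, so $\kappa(\mathcal Q)=2$. For $x=-e_1$, the two one-sided cones meet in the ray through $e_2$, which meets the third cone only at $0$. For $x=-e_1-e_2$, all quorums are one-sided and their cones share only $0$.

**Axis Joins.** Let $\mathcal Q=\{\{e_i,-e_i\}:1\le i\le d\}$ with $d\ge2$. No quorum is one-sided and the axes share only $0$, so the rule is critical.

**Rings.** If $d=1$, a quorum that is not one-sided has cone $\mathbb R$, so no rule is critical. Every supercritical rule has $\alpha_c=1+1/\kappa(\mathcal Q)$.

**Replicated Networks.** Take any sequence $\mathcal N$ with full joins that satisfies (1). Replace each node by $r$ replicas with independent service times, and each arc by all $r^2$ arcs between the replicas. A quorum consists of one replica of every original neighbor.

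**Corollary 1.** *For regularly varying service times with index $\alpha>1$, the replicated sequence is scalable if $\dim_S(\mathcal N)<r(\alpha-1)$, and not scalable if $\dim_S(\mathcal N)>r(\alpha-1)$.*

*Proof.* Replication preserves (1) and multiplies ball sizes by at most $r$. Sets of fewer than $r$ nodes are closed. Theorem 3 below gives the first claim.

For the second, choose $\nu>r(\alpha-1)$ and subnetworks with diameter $\Delta\to\infty$ and at least $\Delta^\nu$ nodes. Fix $\Lambda$ and divide the game into blocks of $2\Delta$ rounds. With probability $\Delta^{-r(\alpha-1)+o(1)}$, each replica of a given node has a service longer than $2\Lambda\Delta$ in the half of a block that is played last. Some node of the subnetwork has this property with probability tending to one. From any replica in the subnetwork, Max reaches a replica of that node within $\Delta$ moves and waits there. Thus $\lambda\ge\Lambda(1-o(1))$ along a subsequence, and $\Lambda$ is arbitrary. ∎

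## 6. Proof of Theorem 1

The next three theorems are proved in Appendices B, C and D.

**Theorem 2.** *The torus networks of a rule satisfy $\theta(N_n)\to0$ in each of the following cases.*

*(i) A set $X\subset\mathbb Z^d$ of $k$ nodes satisfies $|[X]_t|\ge ct^\nu$ for some $c,\nu>0$ and all $t\ge1$, and $\sigma$ is regularly varying with index $\alpha<1+\nu/k$.*

*(ii) $\mathcal C'\ne\{0\}$, and $\mathbb E\sigma^{1+\epsilon}=\infty$ for every $\epsilon>0$.*

**Theorem 3.** *Let $\mathcal N$ satisfy (1), with arbitrary topologies and quorums. It is scalable if, for some $\alpha>1$,*

$$
\mathbb E\sigma^\alpha<\infty\quad\text{and}\quad\dim_S(\mathcal N)<\kappa(\mathcal N)(\alpha-1).
$$

*When $\kappa(\mathcal N)=\infty$, the second condition means $\dim_S(\mathcal N)<\infty$.*

**Theorem 4.** *If $\mathcal C'=\{0\}$, there is a constant $C$ depending only on the rule such that $\mathbb EY_{m,v}\le Cm\,\mathbb E\sigma$ on every torus, for all $m$ and $v$.*

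Part (a) of Theorem 1 follows from Theorem 4, Lemma 2 and the bound $\lambda\ge\mathbb E\sigma$.

In part (b), necessity is Theorem 2(ii). Lemmas 3 and 6 give $\kappa(\mathcal N)=\infty$, so Theorem 3 gives sufficiency.

For part (c), let $\alpha_c$ be the infimum of the indices of regularly varying distributions under which the sequence is scalable. If $\sigma'$ has a larger index than $\sigma$, then $\sigma'$ is stochastically dominated by $\sigma+c$ for some constant $c$. Its cycle time thus exceeds that of $\sigma$ by at most $c$. Hence $\alpha_c$ is a threshold as stated. Lemma 3 and Theorem 3 give the upper bound on $\alpha_c$. By Lemma 6, some set $X$ of finite size $\kappa(\mathcal Q)$ has infinite closure. Then $|[X]_t|\ge t$, and Theorem 2(i) gives the lower bound. ∎

The next result, proved in Appendix E, shows that the bounds in part (c) cannot be replaced by a computable formula.

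**Theorem 5.** *From a Turing machine one can compute a supercritical rule in dimension $2$ that has $\alpha_c\le5/3$ if the machine halts on the empty input, and $\alpha_c\ge2$ otherwise. In particular, scalability under Pareto service times of index $7/4$ is undecidable.*

## 7. Conclusion

On tori, the position of the quorums decides which moments scalability requires. A moment beyond the first, of any order, suffices exactly when no finite set of stopped servers causes an infinite cascade. A finite mean suffices exactly when the cones of the one-sided quorums intersect only at the origin. On general networks satisfying (1), replication by $r$ changes the critical index to $1+\dim_S/r$.

It remains open to characterize the inhomogeneous networks for which a finite mean suffices. It would also be useful to bound the lag of ignored servers, and to determine how the necessary conditions change when obsolete jobs are skipped.

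## Appendix A. Preliminaries on Walks

Extend the i.i.d. field $S_{j,v}$ to all $j\in\mathbb Z$. A *walk* is a sequence of nodes in which consecutive terms are equal or adjacent. For a nonnegative random field $w$ on a finite network, define

$$
\Gamma(w)=\limsup_{m\to\infty}\frac1m\,\mathbb E\max_{\text{walks}}\sum_{j=1}^m w_{j,v_j}.
$$

This functional is monotone and subadditive. If $w$ is stationary in time, then $\Gamma(w)\le\sum_v\mathbb Ew_{0,v}$. The following estimate is a version of the Bernoulli bound for lattice animals in [4].

**Lemma 7.** *Assume (3). Let $\xi_{j,v}$ be indicators with means at most $q$. Suppose that rows $\xi_{j,\cdot}$ whose times are pairwise at least $D$ apart are jointly independent, where $D$ is a positive integer. Then $\Gamma(\xi)\le D(2eC_0q)^{1/(d+1)}$.*

*Proof.* Put $a=(2eC_0q)^{1/(d+1)}$. We may assume $0<a<1$. Let $M=\lceil am\rceil$, and count the sets of $M$ space-time points that lie on a walk. There are at most $(em/M)^M$ choices of times. Given the times, (3) and the arithmetic-geometric mean inequality leave at most $|V|(C_0(m/M)^d)^M$ choices of nodes.

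Fix a residue class modulo $D$. The probability that some walk meets $M$ ones at times in this class is at most $|V|(eC_0qa^{-d-1})^M=|V|2^{-M}$. Each class therefore contributes at most $a$ to $\Gamma(\xi)$. ∎

**Lemma 8.** *Consider the game of a rule on $\mathbb Z^d$. Suppose that for every $\Lambda$ there are $\gamma>0$ and arbitrarily large $t$ with $\mathbb P(Y_{t,0}<\Lambda t)\le e^{-t^\gamma}$. Then $\lambda(N_n)\to\infty$.*

*Proof.* Fix $\Lambda$ and such a $t$. For large $n$, the $t$-round game has the same law on the torus. Let $\xi_{j,v}$ indicate that the $t$-round game starting at $(j,v)$ has value below $\Lambda t$. By playing optimally in successive blocks of $t$ rounds, Max ensures

$$
Y_{Mt,v}\ge\Lambda t\Big(M-\max_{\text{walks}}\sum_{j=1}^{Mt}\xi_{j,v_j}\Big).
$$

Thus $\lambda(N_n)\ge\Lambda(1-t\Gamma(\xi))$. Lemma 7 with $D=t$ makes this at least $\Lambda/2$ when $t$ is large. ∎

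## Appendix B. Proof of Theorem 2

In both cases we verify the hypothesis of Lemma 8.

*Part a: case (i).* Fix $\Lambda$ and $\alpha'$ with $\max(1,\alpha)<\alpha'<1+\nu/k$. Consider a game of $2t$ rounds. Call a node *loaded* if it has a service longer than $2\Lambda t$ at a time in $[1,t]$. For large $t$, nodes are loaded independently with probability at least $t^{1-\alpha'}$.

For each $y\in[X]_t$, Max can force the token from $0$ into $X-y$ within $t$ moves. At least $ct^\nu/k^2$ of these translates are pairwise disjoint. One of them is entirely loaded, except with probability at most $\exp(-ck^{-2}t^{\nu-k(\alpha'-1)})$. Max goes there, waits, and earns at least $2\Lambda t$.

*Part b: case (ii).* Call $\mathcal R\subseteq\mathcal Q$ *weak* if for every $\Lambda>0$ there are a finite set $K\ni0$ and an integer $s\ge1$ for which the following event has probability at least $3/4$:

> From every point of $K$, Max has an $s$-round strategy that keeps the token in $K$ as long as Min names quorums from $\mathcal R$, and earns at least $\Lambda s$ if she does so throughout.

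The empty family is vacuously weak.

**Lemma 9.** *Assume that $\mathbb E\sigma^{1+\epsilon}=\infty$ for all $\epsilon>0$ and that $\mathcal R$ is weak. Let $\mathcal M\subseteq\mathcal Q\setminus\mathcal R$ be either*

*(A) a single quorum that is not one-sided, or*

*(B) a nonempty family whose cones share a nonzero vector.*

*For every $\Lambda>0$ there are arbitrarily large $t$ such that, with probability at least $1-e^{-t^{1/5}}$, Max can earn $\Lambda t/8$ in $t$ rounds from $0$ when Min is restricted to $\mathcal R\cup\mathcal M$. In case (A), $\mathcal R\cup\mathcal M$ is weak.*

*Proof.* Take $K$ and $s$ for $\mathcal R$ and $\Lambda$. Let $t$ be a large multiple of $2s$, and put $R=\lfloor\sqrt t\rfloor$. Max maintains a *base point* $y$ and keeps the token in $y+K$. When Min names a member of $\mathcal M$, he moves both base and token by the next entry of a cyclic list.

In case (B), use the lists and the data $z,P,h$ of Lemma 5, and start the base at $0$.

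In case (A), the origin lies in the convex hull of the quorum. Hence some nonempty list $x_1,\dots,x_h$ of its elements has sum zero. Use the cyclic list consisting of $R$ copies of $x_1$, then $R$ copies of $x_2$, and so on. It traces a closed walk $W$ from $0$, and the base may start at any of its $hR$ positions. Put $z=x_1$ and $P=\{0\}$.

In both cases $z,P,h$ do not depend on $t$, and

$$
\text{within } hR \text{ base moves, the base visits each of } z+P,\dots,Rz+P.\tag{4}
$$

Divide the times in $(t/2,t]$ into $J=t/(2s)$ blocks of length $s$. A block is *good for $y$* if the event defining weakness holds for $y+K$ in that block. Let $E_1$ be the event that, for every possible base trajectory with at most $hR$ moves, at least $J/2$ blocks are good for the position of the base at their start. For a fixed trajectory the blocks are independent. Hoeffding's inequality and a union bound give

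$$
\mathbb P(E_1^c)\le hR\,(1+t|\mathcal Q|)^{hR}e^{-J/8}=\exp\big(-t/(16s)+O(\sqrt t\log t)\big).
$$

Now call a node loaded if it has a service longer than $\Lambda t$ at a time in $[1,t/2]$. Put $p=|P+K|$ and $\epsilon=1/(4p)$. The moment assumption implies that $x^{1+\epsilon}\bar F(x)$ is unbounded. By monotonicity of $\bar F$, it is unbounded along the multiples of $2s\Lambda$. So there are arbitrarily large admissible $t$ for which a node is loaded with probability at least $t^{-\epsilon}$. Take such a $t$.

Let $E_2$ be the event that $az+P+K$ is entirely loaded for some $1\le a\le R$. At least $R/p^2$ of these sets are pairwise disjoint, so

$$
\mathbb P(E_2^c)\le\exp(-Rt^{-1/4}/p^2).
$$

Thus $\mathbb P(E_1\cap E_2)\ge1-e^{-t^{1/5}}$ for large $t$.

On $E_1\cap E_2$, fix $a$ as in $E_2$. In a block that is good for the current base, Max follows the strategy given by weakness until Min names a member of $\mathcal M$. He answers members of $\mathcal M$ with list moves. In all other situations he stays put. He stops moving altogether when the base is in $az+P$, or after $t/2$ rounds.

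If the base reaches $az+P$, the token rests on a loaded node throughout $[1,t/2]$, and Max earns at least $\Lambda t$. Otherwise, by (4), there were fewer than $hR$ base moves. At least $J/2-hR\ge J/4$ good blocks were then uninterrupted, and Max earns at least $\Lambda sJ/4=\Lambda t/8$.

In case (A), the same event works for every starting point in $W+K$, and the token stays in this finite set. As $\Lambda$ is arbitrary, $\mathcal R\cup\mathcal M$ is weak. ∎

Starting from the empty family, add the quorums that are not one-sided one at a time, using (A). If there are one-sided quorums, then add them all at once using (B), which applies because $\mathcal C'\ne\{0\}$. The last application of Lemma 9 verifies the hypothesis of Lemma 8. ∎

## Appendix C. Proof of Theorem 3

Put $\beta=\alpha-1$. Choose a real $d>\dim_S(\mathcal N)$ and a finite integer $k\le\kappa(\mathcal N)$ with $k\beta>d$. Then (3) holds, and some integer $c\ge1$ bounds the size of the closure of every set of fewer than $k$ nodes. Round the service times up to positive integers. Constants $C$ below do not depend on the network or on the scale $s$.

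A *task* is a pair $(j,v)$. Its *size* is $S_{j,v}$ and its *window* is $[j,j+S_{j,v})$. Almost surely, each time lies in finitely many windows. The distance between tasks is the distance between their nodes. Put $\rho=k(2c+2)$.

A task $x$ of size $s$ is *crowded* if at least $k$ tasks of size at least $s/2$, counting $x$, lie within distance $2\rho$ of $x$ and have windows meeting that of $x$. We shall use the following observation.

> **(O)** No $k$ uncrowded tasks at pairwise distance at most $2\rho$ have a common time in their windows.

Indeed, the smallest of them would be crowded.

*Part a: Min limits the uncrowded tasks.* Let $\psi_j(u)$ be the largest value of $i+S_{i,u}-j$ over uncrowded tasks $(i,u)$ whose windows contain $j$. Set it to $0$ if there are none. Define

$$
\phi_j(v)=\max\{h\in\mathbb Z_{\ge0}:v\in[\{\psi_j\ge h\}]\}.
$$

The superlevel sets of $\phi_j$ are closed. Since $\psi_{j-1}\le\psi_j+1$, we have $\phi_{j-1}\le\phi_j+1$. At time $j$, Min names a quorum disjoint from $\{\phi_{j-1}>\phi_{j-1}(v_j)\}$. This ensures

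$$
\phi_{j-1}(v_{j-1})\le\phi_j(v_j)+1.\tag{5}
$$

For $h\ge1$, link two nodes of $\{\psi_j\ge h\}$ when their distance is at most $2c+2$. By (O), each component has fewer than $k$ nodes. By (F1) and (F2), the closure of $\{\psi_j\ge h\}$ lies within distance $c$ of that set.

Suppose Max collects an uncrowded task $(i,u)$ of size $s$, with $i+s\le m$. By (5), $\phi_j(v_j)\ge s/2$ for every integer $j\in[i,i+s/2]$. At each such time, the token is within distance $c$ of a task of size at least $s/2$ whose window contains $j$.

During these times the token stays within distance $\rho$ of $u$. Otherwise it would pass through the distances $a(2c+1)$ from $u$, for $1\le a<k$. This would give $k-1$ further tasks at distinct nodes and make $(i,u)$ crowded.

Charge $(i,u)$ to these times, of which there are at least $s/2$. By (O), each time is charged by fewer than $k$ tasks. The total size of these tasks is therefore at most $2km$. All tasks with $1\le i\le m<i+s$ together have expected total size $|V|\sum_{r=0}^{m-1}\mathbb E[\sigma;\sigma>r]=o(m)$. Let $w_{j,v}$ equal $S_{j,v}$ on crowded tasks and $0$ elsewhere. We have shown that

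$$
\lambda(N)\le2k+\Gamma(w).\tag{6}
$$

*Part b: a local bound at one scale.* Choose $\eta\in(0,1/4)$ so small that

$$
(1+2\eta)d+k\big((d+2)\eta-\beta\big)\le-\eta.\tag{7}
$$

In particular $\eta<\beta$. Put $A=2/\eta$, and fix an integer $M\ge(A+2)(d+1)/\eta$. Let $s\ge s_0$ be real, where $s_0$ is a large constant.

An *$s$-witness* for $(j,v)$ is a set of $k$ tasks of size at least $s$, within distance $s^\eta$ of $v$, whose windows meet $[j-4s,j+4s]$. Let $\chi^s_{j,v}$ indicate that one exists, and put $G(s)=\Gamma(\chi^s)$.

Divide time into blocks of length $\ell=\lceil s^{1+2\eta}\rceil$. For a block $I$ and a node $v$, make the following definitions.

- A task is *relevant* if it has size at least $s$, lies within distance $2\ell$ of $v$, and has a window meeting the $4s$-neighborhood of $I$.
- A relevant task is *huge* if its size is at least $s^A$, and *medium* otherwise.
- A *cluster* is a set of $k$ medium tasks contained in a ball of radius $2s^\eta$.
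- The pair $(I,v)$ is *bad* if it has $k$ huge tasks or $M$ pairwise disjoint clusters.

The expected number of relevant tasks at one node is at most

$$
C\ell\,\mathbb P(\sigma\ge s)+\mathbb E[\sigma;\sigma\ge s]\le C\ell s^{-\alpha}.
$$

By (3) and (7), the expected number of clusters is at most $C\ell^d(s^{\eta d}\ell s^{-\alpha})^k\le Cs^{-\eta}$. Disjoint sets of tasks are independent, so $M$ disjoint clusters exist with probability at most $(Cs^{-\eta})^M$. This event depends only on tasks within time $2s^A$ of any given time in $I$. By Lemma 7 with $D=\lceil5s^A\rceil$, its indicator field has $\Gamma$ at most $Cs^{-2}$.

Any $k$ huge tasks form an $s^A$-witness for $(j,v)$ for every $j\in I$, since $s^{A\eta}=s^2\ge2\ell$ and $4s^A\ge\ell+4s$. Let $\zeta_{j,v}$ indicate that $(I,v)$ is bad for the block $I$ containing $j$. Then

$$
\Gamma(\zeta)\le G(s^A)+Cs^{-2}.\tag{8}
$$

For any walk and any block $I$, we claim that one of the following holds:

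1. $\zeta=1$ at every point of the walk in $I$; or
2. the $s$-witnesses for these points contain, in total, at most $(kM)^2$ tasks of size below $s^A$.

Suppose the first fails, so that $(I,v)$ is not bad for some node $v$ visited during $I$. All tasks of all these witnesses are relevant to $(I,v)$. Mark the huge tasks and the tasks in a maximal family of disjoint clusters. Fewer than $kM$ tasks are marked. Each witness contains a marked task and lies within distance $2s^\eta$ of it. A ball of this radius contains fewer than $kM$ medium tasks, since otherwise it would contain $M$ disjoint clusters. This proves the claim.

*Part c: summing the scales.* An $s$-witness whose tasks all have size at least $s^{1+\eta}$ is an $s^{1+\eta}$-witness. A smaller task can belong to $s$-witnesses at no more than $10s^{1+\eta}$ times. The claim and (8) give

$$
G(s)\le G(s^{1+\eta})+G(s^A)+Cs^{-\eta}.\tag{9}
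$$

On a fixed network, $G(s)\le\sum_v\mathbb E\chi^s_{0,v}\le C|V|^2s^{-\beta}$. Hence $H=\sup_{s\ge s_0}s^\eta G(s)$ is finite. By (9), $H\le2s_0^{-\eta^2}H+C$. For large $s_0$ this gives $H\le2C$, uniformly over the networks.

Let $w^s$ retain the crowded tasks with sizes in $[2s,4s)$. We may assume $s_0^\eta\ge2\rho$. Each such task then belongs to an $s$-witness for its own position. The claim and (8) give

$$
\Gamma(w^s)\le\frac{4s(kM)^2}{\ell}+4s\big(G(s^A)+Cs^{-2}\big)\le Cs^{-2\eta}.
$$

Sum over $s=2^is_0$, $i\ge0$. Tasks smaller than $2s_0$ contribute at most $2s_0$. The remainder above size $s$ contributes at most $|V|\,\mathbb E[\sigma;\sigma\ge s]$, which tends to zero on each fixed network. So $\Gamma(w)$ is bounded uniformly over the sequence, and (6) completes the proof. ∎

## Appendix D. Proof of Theorem 4

Assume $\mu=\mathbb E\sigma<\infty$. Lift the game from the torus of side $n$ to $\mathbb Z^d$, with periodic service times. By symmetry, start the token at $0$. Take $c,u_i,Q_i,g$ from the second assertion of Lemma 4. The function $g$ is $1$-Lipschitz and satisfies $c|x|\le g(x)\le|x|$.

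*Part a: a hierarchy of games.* Let $D(p,r)$ be the set of lattice points within Euclidean distance $r$ of $p$. Let $\ell_0$ be the largest length of a quorum element, and set

$$
\ell_{k+1}=80c^{-2}2^{k+1}\ell_k,\qquad c_k=(1+2^{-k})c,\qquad M_k=|D(0,3\ell_{k+1})|.
$$

Since $\log M_k=O(k^2+1)$, we may define

$$
\log A=1+\sum_{k\ge0}2^{-k-1}\log(2^kM_k^3),\qquad \delta_k=A\mu2^{-k}/M_k.
$$

We define weights $w^k$, stationary in space and time, starting with $w^0_j(x)=S_{j,x}$. Call $x$ *$k$-suspect at time $j$* if

$$
\sum_{j-h<t\le j}w^k_t(x)>\delta_kh\quad\text{for some integer }h\ge1.
$$

Put

$$
w^{k+1}_j(p)=\sum_{\substack{x,x'\in D(p,3\ell_{k+1})\\|x-x'|>8\ell_k}}w^k_j(x)\,\mathbf 1\{x'\text{ is }k\text{-suspect at time }j\}.\tag{10}
$$

A position of the game $\mathcal G_k$ is a time $j$ and a lattice point $y$. Min announces an index $i$. Max chooses an integer $j'\in[0,j)$ and a lattice point $y'$ with

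$$
|y'-y|\le\ell_k,\qquad\langle u_i,y'-y\rangle\ge c_k|y'-y|.
$$

He earns $\sum_{j'<t\le j}w^k_t(y)$, and play continues from $(j',y')$ until time $0$. Let $U_k$ be the value from $(m,0)$. In the original game Min can implement announcement $i$ by naming $Q_i$, so $Y_{m,0}\le U_0$.

*Part b: comparing consecutive games.* We show that, for every realization of the service times,

$$
U_k\le U_{k+1}+2M_k\delta_km+\sum_{x\in D(0,\ell_{k+1})}\sum_{j=1}^mw^k_j(x).\tag{11}
$$

Min divides a play of $\mathcal G_k$ into epochs $a=0,1,\dots$, each of which simulates one move of $\mathcal G_{k+1}$. Suppose epoch $a$ starts at $(J_a,p_a)$. Let $i$ be her optimal announcement in $\mathcal G_{k+1}$ at this position.

For $x\in D(p_a,2\ell_{k+1})$, let $\tau_a(x)$ be the largest time in $[1,J_a]$ at which $x$ is not $k$-suspect, or $0$ if there is none. Choose a minimizer $o_{a+1}$ of $\tau_a$. This is the point that remains suspect longest, and Min will avoid it during the *next* epoch.

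During epoch $a$, at a point $y$, she plays as follows.

- If $a\ge1$ and $g(y-o_a)\le9\ell_k$, she announces an index attaining the maximum in $g(y-o_a)$. Call the resulting move a *dodge*.
- Otherwise she announces $i$.

The epoch ends at time $0$, or at the first point $y$ satisfying both

$$
|y-p_a|\ge\ell_{k+1}/2\quad\text{and}\quad g(y-o_{a+1})>8\ell_k.
$$

A dodge does not decrease $g(y-o_a)$, and any other move decreases it by at most $\ell_k$. Therefore

$$
|y-o_a|\ge g(y-o_a)>8\ell_k\quad\text{throughout each epoch }a\ge1.\tag{12}
$$

We check that an epoch is a legal move of $\mathcal G_{k+1}$. Before it ends, each point at distance at least $\ell_{k+1}/2$ from $p_a$ lies in $\{g(\cdot-o_{a+1})\le8\ell_k\}$. This set has diameter at most $16\ell_k/c$. So all points of the epoch, including the last, are within distance

$$
\ell_{k+1}/2+2\ell_k+16\ell_k/c\le\ell_{k+1}
$$

of $p_a$.

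For an epoch that ends before time $0$, write its displacement as $x=x'+x''$. Here $x''$ is the displacement from the start of the first dodge to the end of the last, and is $0$ if there is no dodge. All dodges start in a set of diameter at most $18\ell_k/c$, so $|x''|\le19\ell_k/c$. The remaining moves obey announcement $i$, so $\langle u_i,x'\rangle\ge c_k|x'|$. Using $c_k\le1$ and $|x|\ge\ell_{k+1}/2$, we get

$$
\langle u_i,x\rangle\ge c_k|x|-2|x''|\ge\Big(c_k-\frac{76\ell_k}{c\,\ell_{k+1}}\Big)|x|\ge c_{k+1}|x|.
$$

The epoch that ends at time $0$ is recorded as a move with displacement zero, which does not affect the payoff. The simulated play is thus legal, and

$$
\sum_a\ \sum_{J_{a+1}<j\le J_a}w^{k+1}_j(p_a)\le U_{k+1}.\tag{13}
$$

The earnings in epoch $0$ are bounded by the last term of (11). Consider a payment $w^k_j(y)$ in epoch $a\ge1$. We have $y\in D(p_{a-1},2\ell_{k+1})$ and $y,o_a\in D(p_a,3\ell_{k+1})$.

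If $j>\tau_{a-1}(y)$, then $j>\tau_{a-1}(o_a)$, so $o_a$ is $k$-suspect at time $j$. By (10) and (12), the payment is at most $w^{k+1}_j(p_a)$. Each time carries one payment, so (13) bounds all payments of this kind.

For a fixed $y$, the remaining payments in the epoch total at most

$$
\sum_{J_{a+1}<j\le\tau_{a-1}(y)}w^k_j(y)\le\delta_k(J_{a-1}-J_{a+1}).
$$

Indeed, either the sum is empty or $y$ is not $k$-suspect at time $\tau_{a-1}(y)$. Summing over at most $M_k$ points and over all epochs gives at most $2M_k\delta_km$. This proves (11).

*Part c: taking expectations.* Let $K\ge0$ be least with $8\ell_{K+1}\ge n$, and write $\mathbb Ew^k_0(0)=A\mu\epsilon_k$. The maximal ergodic inequality states that, for a nonnegative stationary sequence, some initial average exceeds $\delta$ with probability at most the mean divided by $\delta$. So a point is $k$-suspect at a given time with probability at most $2^kM_k\epsilon_k$.

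By induction, the process $w^k_\cdot(x)$ depends only on the servers in $D(x,4\ell_k)$. For $k<K$, the set $D(p,4\ell_{k+1})$ maps injectively to the torus. The two factors in each term of (10) are therefore independent, and

$$
\epsilon_{k+1}\le2^kM_k^3\epsilon_k^2,\qquad\epsilon_0=1/A.
$$

Taking logarithms, dividing by $2^{k+1}$ and using the definition of $A$ gives $\epsilon_k\le e^{-2^k}$ for $k\le K$.

Finally, $U_K$ is at most the sum of $w^K$ over the whole torus and all times in $[1,m]$. Together with (11), this yields

$$
\mathbb EY_{m,0}\le A\mu m\Big(\sum_{k\ge0}\big(2^{1-k}+M_ke^{-2^k}\big)+\sup_{k\ge0}\,(8\ell_{k+1})^de^{-2^k}\Big).
$$

The bracket is finite. Both it and $A$ depend only on the rule. ∎

## Appendix E. Proof of Theorem 5

A rule can be specified by a finite family $\mathcal U$ of nonempty finite subsets of $\mathbb Z^2\setminus\{0\}$, read as implications "$v+U$ blocks $v$". Take as quorums the subsets of $\bigcup\mathcal U$ that meet every $U\in\mathcal U$. All quorums of $v$ then meet a set $X$ exactly when $v+U\subseteq X$ for some $U$.

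*Part a: a local description of the computation.* We may assume that the machine has a one-way tape and never leaves its left end. Row $j\ge0$ of its tableau occupies positions $0,\dots,j+4$. It consists of two distinct left markers, the first $j+2$ tape cells after $j$ steps, and a right marker. The state is recorded in the scanned cell, and a halting configuration is repeated forever. Row $0$ uses two special left markers that occur nowhere else. Tag every symbol with the parity of its position, so that adjacent symbols differ.

The two special markers imply the other three cells of row $0$. Further implications have as premise four consecutive symbols, at positions $i-2,\dots,i+1$, that could occur in a row with at most one head and that contain no halting state. They imply the following cells of the next row:

- the cell at position $i$, according to the machine's transition rule;
- the two left markers, if the premise starts with the first left marker;
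- a blank at $i+1$ and the right marker at $i+2$, if the premise ends with the right marker.

Starting from the special markers, only correct tableau cells are generated. If the machine never halts, rows $0,\dots,t$ are generated within $t+1$ steps.

Suppose instead that row $j_0$ has the halting state at position $p$. By induction, no cell of row $j_0+a$ is generated in $[p-a,p+2a]$, for $a\ge1$. This interval eventually covers the whole row, so only finitely many cells are generated.

*Part b: encoding symbols as lattice points.* Number the symbols $1,\dots,q$ and put $H=2^{q+3}$. Encode symbol $a$ at position $i$ of row $j$ by the point $(Hi+2^a,j)$. Encode the implications likewise, and allow all their translates.

Every premise contains two adjacent, different symbols $a,a'$, whose points differ by $(H+2^{a'}-2^a,0)$. A nonzero difference of two powers of $2$ determines both exponents. Two encoded tableau cells with this difference must therefore be adjacent and carry the symbols $a,a'$. Consequently, every translated premise contained in the encoded tableau is a genuine occurrence of that premise. If $X_0$ is the encoded pair of special markers, then $[X_0]$ is exactly the encoding of the generated cells.

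A blank row with markers and no head generates infinitely many cells. By Lemma 6, the rule is supercritical for every machine.

All premises other than translates of $X_0$ have four points. Hence a set of at most two nodes is closed unless it is a translate of $X_0$. If the machine halts, then $\kappa(\mathcal Q)\ge3$, and Theorem 1(c) gives $\alpha_c\le5/3$. Otherwise $|[X_0]_t|\ge t^2/2$, and Theorem 2(i) with $k=\nu=2$ gives $\alpha_c\ge2$. ∎
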